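# A Logarithmic Conservation Law for Delay in Instantaneous-Interference-Limited CR Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask which average delays can be guaranteed to the secondary users (SUs) of a cognitive radio uplink when the instantaneous interference limit $I$ is tight. We assume a fixed number of SUs, Poisson arrivals, gains that are independent across users and slots, and Rayleigh interference links. We let $I\to0$ with the bandwidth growing faster than $1/I$. An SU alone at a fixed load $\rho\in(0,1)$ then has delay of order $I^{-\rho}/\log(1/I)$. For several SUs, we prove a conservation law for the logarithms of the backlogs. With Rayleigh direct links, the cost of sharing in this law is Shannon entropy minus subentropy. The law determines the limiting region of geometric-mean backlogs exactly, and it is attained by a weighted rule that never observes a queue. For ordinary average delay, suitable weights bring this rule within a factor $9/8$ of any stable scheduler, for all SUs at once. The factor cannot be reduced to one. The rule can keep the largest delay asymptotically within the *sum* of the SUs' stand-alone delays. Under a priority list, or any scheduler that picks the SU before seeing the current gains, the largest delay exceeds their *product*.

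## I. Introduction

In an underlay cognitive radio (CR) network, an SU may transmit only while the interference at the primary user (PU) stays below a limit. SUs near the PU must use less power, so their packets wait longer. The base station (BS) has to share the channel so that each SU still meets its delay requirement.

Ewaisha and Tepedelenlioğlu [1], [2] studied this problem with priority lists that are updated between busy periods, building on Li and Neely [3]. Their optimality analysis rests on a multiclass M/G/1 description. There, the achievable delays are governed by a linear conservation law [4], [5], and mixtures of priority lists attain them.

The BS in [1] knows the current gains, however, and uses them only to set the power. When the interference limit is tight, most of an SU's capacity lies in rare slots in which its link to the PU fades deeply. Such a slot is useful only if that SU is scheduled and has enough packets waiting. This suggests a question: *what replaces the linear conservation law in this regime, and which delay guarantees does it permit?*

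The throughput gain from these fades is known for one link [6] and for many SUs [7], [8]. Throughput scaling under heavy-tailed fading is studied in [9], and weighted opportunistic rules are a standard way to share throughput [10]. Delay under an interference constraint has been analyzed through effective capacity [11] and M/G/1 models [12]. These works do not bound the delays of all multiuser schedulers.

Bounds of that kind are available in heavy traffic, for finitely many service options and loads approaching the capacity boundary [13]–[15]. Heavy-traffic limits with heavy tails are known for a single uncontrolled queue [16]. These results do not cover our setting, where the loads can stay fixed and the limiting service rate has infinite mean. To our knowledge, the delay region in this regime has not been studied.

All our results concern the limit specified in Section II-C. The contributions are:

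i) an entropy conservation law, which gives the exact limiting region of geometric-mean backlogs;

ii) an explicit description of the average-delay region up to a factor below $9/8$, the same for every fixed number of SUs, together with a queue-blind algorithm that attains the inner bound;

iii) a proof that queue information gives a strictly positive gain for two SUs, while ignoring the current gains costs a product of delays in place of a sum.

The proofs use the drift method [14], the random-walk bounds of Kingman and Ross [17], [18], and an adaptation of Herbst's argument from concentration of measure [19].

Sections II and III give the model and the problem. Section IV presents the algorithm and the results, Section V evaluates them for Rayleigh direct links, and Section VI concludes. The longer proofs are in the appendices.

## II. Network Model

### A. Channel and Interference Model

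There are $N\ge2$ SUs and time is slotted. In each slot, SU $i$ has gain $\gamma_i=\bar\gamma_ih_i$ to the BS and gain $g_i=\bar g_iu_i$ to the PU. All the variables $h_i,u_i$ are independent, and they are i.i.d. across slots. Each $u_i$ is exponential with mean one. Each $h_i$ may have any law with
$$h_i>0,\qquad \mathbb E h_i=1,\qquad \chi_i\triangleq\mathbb E[h_i\log h_i]<\infty .$$

The powers must satisfy $0\le P_i\le P_{\max}$ and $\sum_iP_ig_i\le I$. At power $P_i$, SU $i$ can send at most $\lfloor B\log(1+P_i\gamma_i)\rfloor$ packets, where $B$ is the bandwidth times the slot length. Its largest possible rate is therefore
$$R_i=\big\lfloor B\log\big(1+\gamma_i\min(I/g_i,P_{\max})\big)\big\rfloor .$$

Logarithms are natural, $\gamma_{\rm E}$ is Euler's constant, and $\psi=\Gamma'/\Gamma$.

### B. Queuing Model

We work directly with the slotted queue of [1], rather than with its M/G/1 description. The buffers start empty and evolve as
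$$Q_i^{(t+1)}=Q_i^{(t)}-M_i^{(t)}+A_i^{(t)} .$$
Here $M_i^{(t)}\le Q_i^{(t)}$ is the number of packets sent. The arrivals $A_i^{(t)}$ are Poisson with mean $\lambda_i$ and independent of each other and of the gains.

A *scheduler* chooses the powers and the $M_i^{(t)}$, possibly at random. It may use the whole past, the current backlogs and the current gains, but not $A^{(t)}$ or later variables. In [1], only one SU transmits per slot. Our algorithm respects this restriction, but Theorems 2 and 3 do not require it of competing schedulers.

Define
$$W_i=\limsup_{T\to\infty}\frac1T\sum_{t<T}\frac{\mathbb EQ_i^{(t)}}{\lambda_i},\qquad 
\log\widetilde W_i=\limsup_{T\to\infty}\frac1T\sum_{t<T}\mathbb E\log\Big(1+\frac{Q_i^{(t)}}{\lambda_i}\Big).$$
By Little's law, $W_i$ is the average delay in slots. The quantity $\widetilde W_i$ is a geometric-mean backlog, also measured in slots. A scheduler is *stable* if every $W_i$ is finite.

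### C. The Tight-Interference Regime

Put
$$X_i=\frac{h_i}{u_i},\qquad a_i=\frac{BI\bar\gamma_i}{\bar g_i},\qquad L_i=\frac{\lambda_i}{a_i}.$$
We fix $N$, $P_{\max}$ and the laws of the gains. All limits are taken as $I\to0$, with $B$ and the $\lambda_i$ varying so that
$$BI\to\infty,\qquad L_i\to\infty,\qquad Ie^{L_i}\to0\quad\text{for all } i. \tag{1}$$
The first condition makes rounding to whole packets negligible.

The main example is that of fixed loads $\rho_i=\lambda_i/\mathbb ER_i\in(0,1)$ with $BI\to\infty$. Lemma 2 below gives $L_i=\rho_i\log(1/I)+O(1)$, so (1) holds. The sum of the $\rho_i$ may exceed one.

Finally, let
$$n_i=\exp(L_i+\chi_i+2\gamma_{\rm E}-1),\qquad D_i=n_i/L_i .$$
Theorem 1 shows that $D_i$ is asymptotically the delay of SU $i$ when it has the channel to itself. At a fixed load, $D_i=\Theta\big(I^{-\rho_i}/\log(1/I)\big)$.

## III. Problem Statement

The problem in [1] is to minimize an increasing cost of $(W_1,\dots,W_N)$ subject to guarantees $W_i\le d_i$. We seek the set of achievable delay vectors, which settles feasibility and underlies every such cost.

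Since the $D_i$ diverge, possibly at different rates, we study the vector $(D_i/W_i)_i$. Its $i$th coordinate is the fraction of its stand-alone performance that SU $i$ retains.

## IV. Proposed Power Allocation and Scheduling Algorithm

### A. Satisfying Delay Constraints

Let $\mathcal W$ be the set of probability vectors of length $N$, and let $\mathcal W_+$ be those with positive entries. For $w\in\mathcal W$, define
$$H(w)=-\sum_iw_i\log w_i,\qquad J(w)=\sum_iw_i\chi_i-\mathbb E\big[(w\cdot h)\log(w\cdot h)\big],\qquad \Phi=H-J .$$
The function $J$ is continuous and concave. By Jensen's inequality, $0\le J\le\max_i\chi_i$.

For $w\in\mathcal W_+$, define
$$\ell_i(w)=\mathbb E\Big[h_i\log\frac{w\cdot h}{w_ih_i}\Big],\qquad x_i(w)=e^{-\ell_i(w)} .$$
Then $\Phi(w)=\sum_iw_i\ell_i(w)$, and $\ell(w)$ is the gradient of the degree-one homogeneous extension of $\Phi$.

These quantities measure the throughput lost to contention. Given $h$ and $u_i$, the probability that $w_iX_i<\max_jw_jX_j$ is $1-e^{-ru_i}$, where $r=\sum_{j\ne i}w_jh_j/(w_ih_i)$. Since $\int_0^\infty u^{-1}e^{-u}(1-e^{-ru})\,du=\log(1+r)$, we obtain
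$$\mathbb E\big[X_i;\ w_iX_i<\max_jw_jX_j\big]=\ell_i(w),\qquad 
\mathbb E\Big[\sum_iw_iX_i-\max_iw_iX_i\Big]=\Phi(w). \tag{2}$$
The second identity extends to all $w\in\mathcal W$ by restricting to the support of $w$. Both expectations are finite, although $\mathbb EX_i=\infty$.

**Definition 1.** With the convention $0^0=1$, the *sharing region* is
$$\mathcal X=\Big\{x\in[0,1]^N:\ \prod_ix_i^{w_i}\le e^{-\Phi(w)}\ \text{ for all }w\in\mathcal W\Big\}.$$

**Lemma 1.** *The set $\mathcal X$ is compact, convex and closed under decreasing coordinates within $[0,1]^N$. Moreover:*

*(a) $x(w)\in\mathcal X$ and $x(w)\ge w$ coordinatewise, for all $w\in\mathcal W_+$;*

*(b) every $x\in\mathcal X$ with positive entries satisfies $x\le x(w)$ for some $w\in\mathcal W_+$;*

*(c) $\sum_ix_i\le e^{\max J}$ on $\mathcal X$.*

*Proof.* Compactness and monotonicity are immediate. Being continuous and concave, $J$ is the infimum of the linear functions $w\mapsto w\cdot c$ that dominate it on $\mathcal W$. Also,
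$$\max_{w\in\mathcal W}\Big[H(w)+\sum_iw_i\log(x_ie^{-c_i})\Big]=\log\sum_ix_ie^{-c_i}.$$
Thus $\mathcal X$ is cut out of the cube by the inequalities $\sum_ix_ie^{-c_i}\le1$, one for each such $c$. This proves convexity, and the choice $c_i\equiv\max J$ proves (c).

For (a), let $v\in\mathcal W$. By (2), $v\cdot\ell(w)$ is the expected sum of the $v_iX_i$ with one term removed, so it is at least $\Phi(v)$. Hence $x(w)\in\mathcal X$. Jensen's inequality under the measure $h_i\,d\mathbb P$ gives $\ell_i(w)\le\log(1/w_i)$.

For (b), maximize $F(w)=\Phi(w)+\sum_iw_i\log x_i$ over $\mathcal W$. Note that $F\le0$. Approach a boundary point $w$ along the segment from the uniform vector. Then $\ell_j$ stays bounded if $w_j>0$, and it tends to infinity if $w_j=0$, by Fatou's lemma. So the inward derivative of $F$ tends to $+\infty$, and the maximizer lies in $\mathcal W_+$. There all the numbers $\ell_i(w)+\log x_i$ are equal, and their common value is $F(w)\le0$. ∎

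### B. Algorithm

**Weighted-Fade Algorithm**, with weights $w\in\mathcal W_+$. In each slot:

1. The BS selects the SU $i^*$ with the largest $w_iX_i$.
2. SU $i^*$ uses power $\min(I/g_{i^*},P_{\max})$ and sends $\min(R_{i^*},Q_{i^*})$ packets. The other SUs are silent.

The selection takes $O(N)$ operations and uses no queue information.

**Theorem 1.** *Assume (1) and fix $w\in\mathcal W_+$. The algorithm is stable for all small $I$. In steady state, $Q_i/(\lambda_iD_i)$ converges in law to an exponential variable of mean $1/x_i(w)$, and it has a uniformly bounded exponential moment. In particular,*
$$W_i\sim D_i/x_i(w).$$
*For an SU that is selected in every slot, the same statements hold with $x_i=1$.*

*Proof.* See Appendix B. ∎

An SU with backlog $a_iq$ can exploit values of $X_i$ only up to about $q$, so its throughput grows like $a_i\log q$. Losing throughput $a_i\ell_i$ to the other SUs therefore multiplies its backlog by $e^{\ell_i}$. The next theorem shows that, on a logarithmic scale, no scheduler avoids this cost.

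**Theorem 2 (conservation law).** *Assume (1). For each $w\in\mathcal W$, uniformly over stable schedulers,*
$$\sum_iw_i\log\frac{\widetilde W_i}{D_i}\ \ge\ H(w)-J(w)-\gamma_{\rm E}-o(1). \tag{3}$$
*The algorithm with fixed weights $w\in\mathcal W_+$ has $\widetilde W_i\sim e^{-\gamma_{\rm E}}D_i/x_i(w)$ for every $i$, and so attains equality for that $w$.*

*Proof.* See Appendix C. ∎

Thus every limit point of $(e^{-\gamma_{\rm E}}D_i/\widetilde W_i)_i$ lies in $\mathcal X$. By Lemma 1(b), the algorithm matches or improves on every positive point of $\mathcal X$.

For ordinary averages, (3) and Jensen's inequality alone would leave a gap of $e^{\gamma_{\rm E}}\approx1.78$. Most of this gap can be removed. Define
$$\kappa=\exp\Big(2\int_0^1\frac{\psi(1+s)}{(1+s)^2}\,ds\Big)\approx0.892 .$$

**Theorem 3 (average delay).** *Assume (1).*

*(a) Along any sequence of stable schedulers, every limit point of $(D_i/W_i)_i$ lies in $\kappa^{-1}\mathcal X$.*

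*(b) For each $\epsilon>0$, the following holds for all small $I$. Given any stable scheduler, with delays $W_i$, there are weights under which the algorithm gives every SU $i$ a delay of at most $(\kappa^{-1}+\epsilon)W_i$.*

*Moreover, $\kappa^{-1}<9/8$.*

*Proof.* See Appendix D. ∎

So, for small $I$, queue information, memory, other power controls and simultaneous transmissions together cannot improve on the best weights by a factor of $9/8$. We also obtain a Kraft-type test for delay guarantees.

**Corollary 1.** *Assume (1), and let the finite targets $d_i$ depend on $I$. If $\limsup\sum_iD_i/d_i<1$, then for all small $I$ the algorithm meets every target with suitable weights. Conversely, if some scheduler meets every target for all small $I$, then*
$$\limsup\sum_iD_i/d_i\le e^{\max J}/\kappa .$$

*Proof.* Every sequence $I\to0$ has a subsequence along which $D_i/d_i\to v_i$ for all $i$. If $\sum_iv_i<1$, choose $w\in\mathcal W_+$ with $w_i>v_i$, and apply Theorem 1 and Lemma 1(a). The converse follows from Theorem 3(a) and Lemma 1(c). ∎

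Some loss in Theorem 3 is unavoidable.

**Proposition 1.** *Assume (1) and $N=2$. There are stable schedulers, using queue lengths and serving one SU per slot, for which every limit point of $(D_i/W_i)_i$ lies outside $\mathcal X$.*

*Proof.* See Appendix E. ∎

### C. Comparison with Priority Lists

Call a scheduler *channel-blind* if it selects one SU per slot before seeing that slot's gains. The power and rate may still adapt to the gains. The DOIC algorithm of [1] is channel-blind. So is every priority list, however often it is updated from the past and the backlogs.

**Theorem 4.** *Assume (1). Uniformly over channel-blind schedulers,*
$$\frac{\max_iW_i}{\prod_iD_i}\to\infty .$$
*In contrast, for each $\epsilon>0$ and all small $I$, the algorithm achieves $\max_iW_i\le(1+\epsilon)\sum_iD_i$ with suitable weights.*

*Proof.* See Appendix F. ∎

At fixed loads, the best possible largest delay is thus $I^{-\max_i\rho_i+o(1)}$. A channel-blind scheduler has largest delay at least $I^{-\sum_i\rho_i+o(1)}$.

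## V. Evaluation for Rayleigh Direct Links

The values in this section come from the limiting formulas and are not simulations. Let every $h_i$ be exponential, as in the experiments of [1]. Then $\chi_i=1-\gamma_{\rm E}$ and $D_i=e^{L_i+\gamma_{\rm E}}/L_i$.

For distinct positive weights, $w\cdot h$ has density $\sum_ip_iw_i^{-1}e^{-y/w_i}$, where $p_i=\prod_{j\ne i}w_i/(w_i-w_j)$. Integrating $y\log y$ and using $\sum_ip_iw_i=1$ gives
$$J(w)=-\sum_i\frac{w_i^N\log w_i}{\prod_{j\ne i}(w_i-w_j)} .$$
This is the *subentropy* of Jozsa, Robb and Wootters [20], [21], which arose in quantum information theory. The cost of sharing in (3) is therefore entropy minus subentropy.

Since $J\le1-\gamma_{\rm E}$, the constant in Corollary 1 is below $1.72$ for every $N$. Equal weights give $\ell_i=\frac12+\dots+\frac1N$. For large $N$, sharing then multiplies each stand-alone delay by about $0.655N$.

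For two SUs, put $r=w_2/w_1$. Then $\ell_1=r(r\log r-r+1)/(r-1)^2$, and $\ell_2$ is obtained by replacing $r$ with $1/r$. This gives the following delays.

| $w_2/w_1$ | $\lim W_1/D_1$ | $\lim W_2/D_2$ |
|---|---|---|
| 1 | 1.649 | 1.649 |
| 2 | 2.165 | 1.359 |
| 10 | 5.650 | 1.086 |

Backing off the power is expensive in this regime. To absorb estimation errors, [1] replaces $I$ by $I/1.1$. This multiplies $L_i$ by $1.1$, so, as long as (1) still holds, it raises $D_i$ to the power $1.1+o(1)$.

## VI. Conclusion

Under a tight interference limit with Rayleigh interference links, delay is governed by a conservation law for logarithms of backlogs. The law gives the limiting geometric-mean region exactly, and a queue-blind rule attains it. The same rule is within a factor $9/8$ of optimal for average delay.

We have not determined the average-delay region exactly. It lies between $\mathcal X$ and $\kappa^{-1}\mathcal X$, and for two SUs it is strictly larger than $\mathcal X$. The results are asymptotic, with $N$ fixed, and do not address moderate interference limits such as the one simulated in [1].

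## Appendix A: Channel Estimates

We omit the index $i$ when only one SU is involved. For $0\le s\le1$, define
$$V_s(q)=\frac{q^{1+s}}{1+s},\qquad G_s(q)=\mathbb E\big[V_s(q)-V_s((q-X)^+)\big].$$
In particular, $G_0(q)=\mathbb E\min(X,q)$. Note that $L-\log n=1-\chi-2\gamma_{\rm E}$ is a constant.

**Lemma 2.** *(a) There are functions $r_s$, independent of $I$, with $\sup_{0\le s\le1}|r_s(q)|\to0$ as $q\to\infty$, such that*
$$G_s(q)=q^s\big[L+\log(q/n)-\psi(1+s)+r_s(q)\big].$$

*(b) $R\le aX$, and for a constant $C$,*
$$\mathbb E\big[\min(X,q)-\min(R/a,q)\big]\le1/a+CIq .$$

*(c) If $BI\to\infty$, then $\mathbb ER/a=\log(1/I)+O(1)$.*

*Proof.* (a) We have $\mathbb E[\min(X,q)\mid h]=q(1-e^{-h/q})+hE_1(h/q)$, where
$$E_1(v)=\int_v^\infty\frac{e^{-t}}t\,dt=-\gamma_{\rm E}-\log v+\int_0^v\frac{1-e^{-t}}t\,dt .$$
The last integral vanishes as $v\to0$ and is at most $1+\log^+v$. Dominated convergence gives $G_0(q)=\log q+1-\gamma_{\rm E}-\chi+o(1)$.

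Next, $G_s(q)=\int_0^q(q-x)^s\,\mathbb P(X>x)\,dx$, so
$$G_0(q)-q^{-s}G_s(q)=\int_0^1\frac{1-(1-t)^s}{t}\;tq\,\mathbb P(X>tq)\,dt .$$
The fraction lies in $[0,1]$ and integrates to $\psi(1+s)+\gamma_{\rm E}$. Also, $x\,\mathbb P(X>x)=\mathbb E[x(1-e^{-h/x})]$ increases to one. This proves (a), uniformly in $s$.

(b) Put $\iota=I\bar\gamma/\bar g$ and $\zeta=I/(P_{\max}\bar g)$. From $v/(1+v)\le\log(1+v)\le v$ we get
$$\frac{h}{u+\zeta+\iota h}-\frac1a\ \le\ \frac Ra\ \le\ \frac{h}{\max(u,\zeta)} . \tag{4}$$
Given $h$, the function $f(u)=\min(h/u,q)$ decreases to zero. Hence, for $\delta\ge0$,
$$\int_0^\infty\big(f(u)-f(u+\delta)\big)e^{-u}\,du\le\int_0^\delta f(u)\,du\le q\delta .$$
Take $\delta=\zeta+\iota h$ and average over $h$.

(c) For the lower bound, use (a) and (b) at $q=1/I$. For the upper bound, (4) gives $\mathbb ER/a\le1+E_1(\zeta)$. ∎

## Appendix B: Proof of Theorem 1

The offered services $S=R\,\mathbf 1\{i^*=i\}$ are i.i.d. across slots. The backlog after service, $Y=Q-M$, satisfies
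$$Y^{(t+1)}=\big(Y^{(t)}+A^{(t)}-S^{(t+1)}\big)^+ .$$
So $Y^{(t)}$ increases stochastically to the supremum of a random walk with steps $A-S$.

Fix $\tau>0$, put $\theta=\tau/n$, and let $T$ be an independent exponential variable of mean one. By Lemma 2(b) and $In\to0$,
$$\frac{1-\mathbb Ee^{-\theta S/a}}\theta=\mathbb E\min(S/a,T/\theta)
=\mathbb EG_0(T/\theta)-\mathbb E\big[\min(X,T/\theta);\,i^*\ne i\big]+o(1).$$
The subtracted term tends to $\ell=\ell_i(w)$, by (2) and monotone convergence.

The function $G_0(q)-\log(1+q)$ is bounded and tends to $1-\gamma_{\rm E}-\chi$. Also, $\mathbb E\log(\theta+T)\to-\gamma_{\rm E}$. Therefore $\mathbb EG_0(T/\theta)=L-\log\tau+o(1)$.

For the arrivals, $\theta^{-1}\log\mathbb Ee^{\theta A/a}=L+o(1)$. Since $\theta L^2\to0$, we conclude that
$$\theta^{-1}\log\mathbb Ee^{\theta(A-S)/a}\to\log\tau+\ell .$$
The limit changes sign at $\tau=e^{-\ell}$. Hence, for small $I$, the walk has negative drift, and $\mathbb Ee^{\eta(A-S)}=1$ has a positive root with $\eta an\to e^{-\ell}$.

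Let $O$ be the overshoot when the walk first reaches an integer level $k\ge1$. Exponential change of measure gives, in steady state,
$$\mathbb P(Y\ge k)=\frac{e^{-\eta k}}{\mathbb E[e^{\eta O}\mid\text{level $k$ is reached}]} .$$
The Poisson law is log-concave, so $\mathbb P(A\ge j+l)\le\mathbb P(A\ge j)\,\mathbb P(A\ge l)$. Conditioning on the previous position and the last service shows that $O$ is stochastically at most $A$. As in [17], [18],
$$\frac{e^{-\eta k}}{\mathbb Ee^{\eta A}}\le\mathbb P(Y\ge k)\le e^{-\eta k}.$$

Now $an=\lambda D$ and $D\to\infty$, so $\mathbb Ee^{\eta A}\to1$. The steady-state backlog has the law of an independent sum $Y+A$, which proves the claims. If the SU is always selected, the same proof applies with $\ell=0$. ∎

## Appendix C: Proof of Theorem 2

**Reduction to a steady state.** Take a stable scheduler and put $\sigma_i=P_ig_i/I$. Then
$$\sum_i\sigma_i\le1,\qquad M_i\le\min(Q_i,\,a_i\sigma_iX_i). \tag{5}$$
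Observe $(Q,X,\sigma,M,A)$ in a slot chosen uniformly from the first $T$. These laws are tight, and we take a weak limit point as $T\to\infty$. It has the following properties.

- The inequalities (5) hold.
- $X$ is independent of $Q$, and $A$ is independent of $(Q,X,\sigma,M)$.
- $Q-M+A$ has the same law as $Q$. Indeed, shifting the sampled slot by one changes the law by at most $1/T$ in total variation.
- By Fatou's lemma, $\mathbb EQ_i\le\lambda_iW_i$ and $\mathbb E\log(1+Q_i/\lambda_i)\le\log\widetilde W_i$.

For one SU, write $q=Q/a$, $y=(Q-M)/a$ and $\alpha=A/a$, so that $\mathbb E\alpha=L$. Then
$$\mathbb E[V_s(q)-V_s(y)]=\mathbb E[V_s(y+\alpha)-V_s(y)]. \tag{6}$$
To see this, first replace $V_s$ by $\min(V_s,k)$ and use the equality in law. Both integrands are nonnegative and nondecreasing in $k$, so monotone convergence applies.

**A family of moment inequalities.** Let $K=\min_iL_i^{1/4}$ and $X_i^K=X_i\mathbf 1\{X_i\le K\}$. Define
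$$\beta_i=\mathbb E\big[(1-\sigma_i)X_i^K\mid Q\big]\in[0,K],\qquad Z_i=\frac{q_i+L_i}{n_i}=\frac{1+Q_i/\lambda_i}{D_i}.$$
Since $\sum_i\sigma_i\le1$, we have, almost surely and for all $w\in\mathcal W$,
$$w\cdot\beta\ \ge\ \Phi_K(w)\triangleq\mathbb E\Big[\sum_iw_iX_i^K-\max_iw_iX_i^K\Big]. \tag{7}$$
A sum minus its largest term is nondecreasing in each term. Hence, by (2), $\Phi_K(w)$ increases to $\Phi(w)$ as $K\to\infty$.

**Lemma 3.** *There is $\epsilon_I\to0$, independent of the scheduler, such that for each SU and each $0\le s<1$,*
$$\mathbb E\big[Z^s\big(\log Z-\beta-\psi(1+s)+\epsilon_I\big)\big]\ \ge\ -2LD^{-s}\,\mathbf 1\{s>0\}. \tag{8}$$

*Proof.* Put $\hat q=q+L$, which is at least $K$ for small $I$. The expression $V_s(q)-V_s((q-v)^+)$ is nondecreasing in both $q$ and $v$. So (5) gives
$$\begin{aligned}
V_s(q)-V_s(y)&\le V_s(\hat q)-V_s((\hat q-\sigma X)^+)\\
&\le V_s(\hat q)-V_s((\hat q-X)^+)-(\hat q-K)^s(1-\sigma)X^K .
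\end{aligned}$$
We have $(\hat q-K)^s\beta\ge\hat q^s(\beta-K^2/L)$ and $K^2/L\le L^{-1/2}$. Condition on $Q$ and use Lemma 2(a) with $\hat q\ge L$. The left side of (6) is then at most
$$\mathbb E\big[\hat q^s\big(L+\log Z-\psi(1+s)-\beta+\epsilon_I\big)\big].$$
This is finite because $\mathbb Eq<\infty$ and $s<1$.

The right side of (6) equals $L$ if $s=0$. If $s>0$, it is at least $L\,\mathbb Ey^s$ by convexity. Since $\hat q$ has the law of $y+\alpha+L$, subadditivity and Jensen's inequality give $\mathbb E\hat q^s\le\mathbb Ey^s+2L^s$. Cancel $L\,\mathbb E\hat q^s$ from both sides and divide by $n^s$. ∎

**Completion of the proof.** At $s=0$, (8) reads
$$\mathbb E\log Z_i\ge\mathbb E\beta_i-\gamma_{\rm E}-\epsilon_I. \tag{9}$$
Multiply by $w_i$, sum, and apply (7). This proves (3).

Under the algorithm, Theorem 1 shows that $Z_i$ converges in law to an exponential variable of mean $e^{\ell_i(w)}$. For each $\delta>0$, the variables $\log\max(Z_i,\delta)$ are uniformly integrable. Letting $\delta\to0$ gives
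$$\limsup\mathbb E\log Z_i\le\ell_i(w)-\gamma_{\rm E}.$$
By (3), the $w$-weighted sum of these bounds is tight. Since every $w_i$ is positive, $\mathbb E\log Z_i\to\ell_i(w)-\gamma_{\rm E}$ for each $i$. ∎

## Appendix D: Proof of Theorem 3

We keep the notation of Appendix C and put $\xi_i=\mathbb Ee^{-\beta_i}\le1$. All error terms are uniform over schedulers.

**Step 1: $\xi$ approaches $\mathcal X$.** Define $\mathcal X_K$ as in Definition 1, with $\Phi_K$ in place of $\Phi$. These compact sets decrease to $\mathcal X$, so $\sup_{x\in\mathcal X_K}\operatorname{dist}(x,\mathcal X)\to0$. By (7), the vector $(e^{-\beta_i})_i$ lies in $\mathcal X_K$ almost surely. The distance to the convex set $\mathcal X$ is a convex function. Therefore $\operatorname{dist}(\xi,\mathcal X)\to0$.

**Step 2: $\xi\,\mathbb EZ\ge\kappa-o(1)$ for each SU.** Let $\Lambda(s)=\log\mathbb EZ^s$. This function is continuous on $[0,1]$ and smooth on $(0,1)$. By (9) and Jensen's inequality,
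$$\Lambda(s)\ge s\,\mathbb E\log Z\ge-s(\log\xi+\gamma_{\rm E}+\epsilon_I). \tag{10}$$
In particular, $\mathbb EZ^s\ge1/2$ for small $I$.

Let $\mathbb E_s$ denote expectation under the measure with density $Z^s/\mathbb EZ^s$, so that $\mathbb E_s\log Z=\Lambda'(s)$. Jensen's inequality gives
$$-\mathbb E_s\beta-s\Lambda'(s)\le\log\mathbb E_s\big[e^{-\beta}Z^{-s}\big]=\log\xi-\Lambda(s).$$
Fix $\delta\in(0,1)$. Divide (8) by $\mathbb EZ^s$ and substitute the last bound. For $\delta\le s<1$, we obtain
$$(1+s)\Lambda'(s)-\Lambda(s)\ \ge\ \psi(1+s)-\log\xi-\epsilon_I-4LD^{-\delta}.$$
The error $LD^{-\delta}$ tends to zero, because $D$ grows exponentially in $L$.

The left side equals $(1+s)^2$ times the derivative of $\Lambda(s)/(1+s)$. Divide by $(1+s)^2$, integrate from $\delta$ to $1$, and bound $\Lambda(\delta)$ by (10). The coefficients of $\log\xi$ add up to $-\frac12$, and so
$$\tfrac12\big(\Lambda(1)+\log\xi\big)\ \ge\ \int_\delta^1\frac{\psi(1+s)}{(1+s)^2}\,ds-\delta\gamma_{\rm E}-o(1).$$
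Let $I\to0$ and then $\delta\to0$.

**Step 3: the two claims.** Since $\mathbb EZ_i\le(1+W_i)/D_i$ and $D_i\to\infty$, Step 2 yields
$$(\kappa-o(1))\,D_i/W_i\le\xi_i .$$
Step 1 and the monotonicity of $\mathcal X$ now prove (a).

Suppose (b) fails for some $\epsilon$, along a sequence of schedulers with $I\to0$. By (a), we may assume that $(\kappa D_i/W_i)_i\to v\in\mathcal X$. For $\delta\in(0,1)$, the vector with entries $(1-\delta)v_i+\delta/N$ is a positive point of $\mathcal X$. By Lemma 1(b), it is dominated by some $x(w)$.

By Theorem 1, the ratio of the algorithm's delay to $W_i$ tends to
$$\frac{v_i}{\kappa\,x_i(w)}\le\frac1{\kappa(1-\delta)} .$$
For small $\delta$ this is a contradiction.

**Step 4: the constant.** Integrating the series $\psi(t)=-\gamma_{\rm E}+\sum_{k\ge0}\big(\frac1{k+1}-\frac1{k+t}\big)$ term by term gives
$$\log\kappa=-\gamma_{\rm E}-\frac34+\frac{\pi^2}3\log2-2\sum_{k\ge1}\frac1{k^2}\log\frac{k+2}{k+1}.$$
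The first ten terms of the sum total less than $0.5296$. The remainder is at most $\sum_{k\ge11}k^{-3}<0.005$. Thus $\log\kappa>-0.117>-\log(9/8)$. ∎

## Appendix E: Proof of Proposition 1

Fix $w\in\mathcal W_+$ and a small $\epsilon>0$. Let $w'\in\mathcal W_+$ be proportional to $(e^\epsilon w_1,w_2)$, and put $U_i=x_i(w)q_i/n_i$. Our scheduler runs the algorithm with weights $w'$ in slots where $U_1>U_2$, and with weights $w$ otherwise.

Couple it with the two fixed-weight systems, using the same gains and arrivals. Each backlog stays between its two fixed-weight versions. By Theorem 1, the $U_i$ therefore have uniformly bounded exponential moments. The backlog vector is a Markov chain that can reach the empty state from everywhere, so time averages converge to those of a unique steady state.

Put $\nu_i=\big(\ell_i(w')-\ell_i(w)\big)\mathbf 1\{U_1>U_2\}$ and fix $s\in(0,1]$. For each SU,
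$$\begin{aligned}
V_s(q)-V_s(y)&\ge V_s(q)-V_s((q-X)^+)-q^s\big(\min(X,q)-M/a\big),\\
V_s(y+\alpha)-V_s(y)&\le\alpha q^s+\alpha^{1+s}.
\end{aligned}$$
By (2) and Lemma 2(b),
$$\mathbb E\big[\min(X,q)-M/a\mid Q\big]\le\ell(w)+\nu+1/a+CIq .$$
Also, $\mathbb E\alpha^{1+s}=O(L^2)$. Substitute these bounds and Lemma 2(a) into (6), and divide by $n^s$.

The error terms vanish, since $In\to0$, $L^2n^{-s}\to0$, and $q^sr_s(q)$ is locally bounded and $o(q^s)$ at infinity. Hence every weak limit point of $(U,\nu)$ as $I\to0$ satisfies
$$\mathbb E\big[U_i^s\big(\log U_i-\psi(1+s)-\nu_i\big)\big]\le0 .$$
Equivalently,
$$\frac d{ds}\,\frac{\mathbb EU_i^s}{\Gamma(1+s)}\le\frac{\mathbb E[\nu_iU_i^s]}{\Gamma(1+s)} .$$
Integrating over $(0,1)$ gives
$$\mathbb EU_i\le1+\mathbb E[\nu_i\phi(U_i)],\qquad \phi(z)=\int_0^1\frac{z^s}{\Gamma(1+s)}\,ds .$$
The function $\phi$ is strictly increasing and grows at most linearly.

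Let $k=\mathbb E[w_1h_1w_2h_2/(w\cdot h)]>0$. Differentiating the definition of $\ell_i$ shows that $w_i(\ell_i(w')-\ell_i(w))$ equals $-k\epsilon+o(\epsilon)$ for $i=1$ and $k\epsilon+o(\epsilon)$ for $i=2$. Consequently,
$$\sum_iw_i\mathbb EU_i\le1-k\epsilon\,\mathbb E\big(\phi(U_1)-\phi(U_2)\big)^++o(\epsilon). \tag{11}$$

It remains to bound the last expectation from below. Let $U_i'$ be the corresponding scaled backlogs under the fixed weights $w'$. The coupling gives $U_1\ge U_1'$ and $U_2\le U_2'$.

At any finite time, the events $\{U_1'>2\}$ and $\{U_2'<1\}$ are both decreasing in the independent variables $h_1,-u_1,-h_2,u_2,-A_1,A_2$ of all earlier slots. Harris's inequality [22] states that decreasing events of independent variables are nonnegatively correlated. Passing to the steady state,
$$\mathbb P(U_1>2,\ U_2<1)\ge\mathbb P(U_1'>2)\,\mathbb P(U_2'<1).$$
By Theorem 1, the limit of the right side is bounded away from zero, uniformly for small $\epsilon$.

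Thus, for a fixed small $\epsilon$, (11) gives
$$\limsup\sum_iw_i\,x_i(w)\,W_i/D_i<1 .$$
By the inequality of arithmetic and geometric means, every limit point $v$ of $(D_i/W_i)_i$ satisfies
$$\prod_iv_i^{w_i}>\prod_ix_i(w)^{w_i}=e^{-\Phi(w)} .$$
So $v\notin\mathcal X$. ∎

## Appendix F: Proof of Theorem 4

We may assume that the scheduler is stable. Include the selected index $i^*$ in the reduction of Appendix C. Channel-blindness makes $X$ independent of $(Q,i^*)$.

Put $p_i=\mathbb P(i^*=i)$. By Lemma 2(a), $G_0(q)\le\log(1+q)+C_0$ for every SU, with some constant $C_0\ge0$. Equation (6) at $s=0$ gives $L_i=\mathbb EM_i/a_i$, so $p_i>0$. By Jensen's inequality,
$$\begin{aligned}
L_i&\le\mathbb E\big[\mathbf 1\{i^*=i\}\,G_0(q_i)\big]\\
&\le p_i\log\big(1+L_iW_i/p_i\big)+C_0\\
&\le p_i\log(1+L_iW_i)+C_0+1 .
\end{aligned}$$
Summing over $i$, we obtain, for a constant $c>0$,
$$1+\max_iL_iW_i\ \ge\ e^{-N(C_0+1)}\,e^{\sum_iL_i}\ \ge\ c\prod_iL_iD_i .$$
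Since $N\ge2$ and every $L_i\to\infty$, the first claim follows. The second is Corollary 1 with $d_i=(1+\epsilon)\sum_jD_j$. ∎
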